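# Constrained Ranking: 2 Is the Approximation Threshold under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Ranking asks for a linear order that extends a given partial order and disagrees as little as possible with a tournament, whose two weights on each pair sum to one. It contains Feedback Arc Set in Tournaments and Kemeny rank aggregation with hard precedence constraints. Without constraints the problem has a polynomial-time approximation scheme. With constraints, the best factor known to us has been 3 since 2007.

We determine the approximation threshold, assuming the Small-Set Expansion Hypothesis (SSEH). For every constant $\varepsilon>0$ we give a deterministic $(2+\varepsilon)$-approximation, and we show that under SSEH a $(2-\varepsilon)$-approximation is NP-hard. The lower bound holds even when the preferences are those of a single voter, so it also matches the known 2-approximation for constrained Kemeny aggregation.

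For the lower bound, we prove that SSEH implies the $k$-partite hypothesis of Bazzi and Norouzi-Fard. Consequently, under SSEH, precedence-constrained makespan is NP-hard to approximate within any constant on related machines, and within $2-\varepsilon$ on identical machines with preemption.

## 1 Introduction

Ranking and clustering are the two basic ways of turning inconsistent pairwise information into a global structure [ACN08]. In ranking, each pair of items comes with a preference about which should go first, and we seek a linear order that overrules as few preferences as possible. This is Feedback Arc Set in Tournaments. When the preferences are the average of several voters' rankings, it is Kemeny rank aggregation.

Often some of the information may not be overruled. For example, a course must follow its prerequisites, whatever the voters prefer. Van Zuylen, Hegde, Jain and Williamson [vZHJW07, vZW09] therefore studied both families of problems with hard constraints. For clustering, these are must-link and cannot-link pairs. For ranking, they form a partial order that the output must extend. We call the latter problem *Constrained Ranking*.

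The clustering half of this program was completed recently. Azizeddin, Kipouridis and Varma [AKV26] showed that hard constraints raise the hardness of Correlation Clustering to 2 under the Unique Games Conjecture (see also [CX26a, Adr26]). They improved the factor 3 to below $16/7$ and conjectured that 2 is optimal. Cao and Xu [CX26b] then obtained $2+\varepsilon$. This paper treats the ranking half.

### 1.1 Previous Results

For unconstrained ranking, Ailon, Charikar and Newman [ACN08] gave constant-factor pivoting algorithms. Kenyon-Mathieu and Schudy [KS07] gave a polynomial-time approximation scheme (PTAS).

For Constrained Ranking, deterministic pivoting gives a 3-approximation. It gives a 2-approximation when the weights satisfy the triangle inequality, as they do in Kemeny aggregation [vZHJW07, vZW09]. Brandenburg, Gleißner and Hofmeier [BGH13] showed that the problem is NP-hard already for one voter. In that case it asks for the linear extension nearest to a given ranking in Kendall tau distance. Phung and Hamel [PH26] recently studied approximate solutions for large instances of constrained Kemeny aggregation. We know of no earlier improvement on the factor 3, and of no published result excluding a PTAS.

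### 1.2 Our Contribution and Techniques

**Lower Bound.** Our first result separates Constrained Ranking from its unconstrained version. It assumes the Small-Set Expansion Hypothesis of Raghavendra and Steurer [RS10], stated in Section 2.

**Theorem 1.1.** *Assume SSEH, and let $\varepsilon>0$ be a constant. Given a ranking $\tau$ and a partial order on $n$ items, it is NP-hard to distinguish between the following cases.*

- *Some linear extension disagrees with $\tau$ on at most $(\frac12+\varepsilon)\binom n2$ pairs.*
- *Every linear extension disagrees with $\tau$ on at least $(1-\varepsilon)\binom n2$ pairs.*

*In particular, under SSEH, approximating Constrained Ranking within any constant below 2 is NP-hard, even for one voter.*

**Approximation with factor $2+\varepsilon$.** Our algorithm matches this bound for arbitrary preferences.

**Theorem 1.2.** *For every constant $\varepsilon>0$, Constrained Ranking has a deterministic polynomial-time $(2+\varepsilon)$-approximation.*

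The algorithm uses a fractional ranking $x$ to define a surrogate instance without constraints. In the surrogate, violated constraints can be repaired at no cost, so the PTAS of [KS07] applies to it. A pairwise inequality transfers the surrogate cost back to the true cost. If the resulting ranking is too expensive, the same inequality gives a direction that moves $x$ closer to an optimal solution.

**Layered graphs.** Theorem 1.1 follows from a structural result. A *$k$-layered graph* has layers $V_1,\dots,V_k$ of a common size $m$, and each arc goes from some $V_i$ to $V_{i+1}$.

**Theorem 1.3.** *Assume SSEH. For all constant integers $k,Q\ge2$ and every constant $\alpha\in(0,\frac12]$, it is NP-hard to distinguish between the following cases for a $k$-layered graph.*

- *YES: Some map $\chi$ from the vertices to $\{1,\dots,Q\}$ is nondecreasing along every arc, and takes each value on at least $(1-\alpha)m/Q$ vertices of each layer.*
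- *NO: For every $i<k$, any sets $X\subseteq V_i$ and $Y\subseteq V_{i+1}$ of size at least $\alpha m$ are joined by an arc.*

Bazzi and Norouzi-Fard [BN15] proposed this conclusion as a hypothesis. To our knowledge it had not been derived from a standard assumption. Two-layer statements of this kind were proved by Bansal and Khot [BK09] from a strengthened Unique Games Conjecture, and by Manurangsi [Man17] from SSEH.

With two layers, vertices on which the intended solution fails can be sent to the first or the last class. A vertex in a middle layer has both predecessors and successors, so this option disappears. We instead build the graph so that a simple count is *exactly* monotone along all arcs. For soundness, we construct a predecessor of a random vertex one coordinate at a time, occasionally choosing the better of two candidates. Small-set expansion makes the gain from these choices outweigh the random fluctuations.

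By the reductions of [BN15], Theorem 1.3 has two consequences for scheduling.

**Corollary 1.4.** *Assume SSEH. It is NP-hard to approximate the minimum makespan of precedence-constrained jobs*

1. *within any constant on related machines ($Q\,|\,\mathrm{prec}\,|\,C_{\max}$);*
2. *within any constant below 2 on identical machines with preemption ($P\,|\,\mathrm{prec},\mathrm{pmtn}\,|\,C_{\max}$).*

The first item answers, under SSEH, a question on the list of Schuurman and Woeginger [SW99]. The second matches Graham's list scheduling [Gra66].

**Summing up.** Under SSEH and $\mathrm P\ne\mathrm{NP}$, the infimum of the achievable approximation factors is exactly 2 for one voter, for Kemeny aggregation and for general tournaments. We leave open whether the $\varepsilon$ in Theorem 1.2 can be removed, and whether the Unique Games Conjecture suffices for Theorem 1.1.

### 1.3 Related Work

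Several of our ingredients have precedents. Van Zuylen and Williamson [vZW09] showed that constraints can be restored for free when every voter obeys them, and our repair step is an exchange argument of that kind. Modifying an instance so that unconstrained methods respect the constraints also appears in [FKKT25, CX26b]. Our update rule is online gradient descent [Zin03].

Reductions that use tuples of about $1/\delta$ vertices to detect a hidden set of measure $\delta$ go back to [RS10, RST12]. Steering a martingale by occasional choices is used in tampering attacks [MM17], and is related to the proof of the "It Ain't Over Till It's Over" theorem in [EWW23]. For non-preemptive scheduling on identical machines, Svensson [Sve11] proved hardness $2-\varepsilon$ under the assumption of [BK09].

### 1.4 Organization

Section 2 collects definitions and tools. Section 3 proves Theorems 1.3 and 1.1. Section 4 describes the algorithm, and Section 5 proves Theorem 1.2. Section 6 proves Corollary 1.4.

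## 2 Preliminaries

Let $V$ be a set of $n\ge2$ items and let $N=\binom n2$. A *preference matrix* $w$ consists of rationals $w_{uv}\in[0,1]$, for $u\ne v$, with $w_{uv}+w_{vu}=1$. We identify a ranking $\pi$ with the preference matrix that has $\pi_{uv}=1$ when $u$ comes before $v$. For preference matrices $w$ and $x$, define

$$\mathsf{cost}_w(x)=\sum_{\{u,v\}}c(x_{uv},w_{uv}),\qquad c(a,b)=a(1-b)+(1-a)b.$$

The summand does not depend on the orientation of the pair. A ranking pays $w_{vu}$ whenever it places $u$ before $v$.

**Definition 2.1 (Constrained Ranking).** The input is a preference matrix $w$ and a strict partial order $\prec$ on $V$. A ranking is *feasible* if it extends $\prec$. The goal is to find a feasible ranking $\pi$ minimizing $\mathsf{cost}_w(\pi)$. The minimum is denoted $\mathsf{OPT}$.

**Theorem 2.2 ([KS07]).** *For every constant $\varepsilon>0$, a deterministic polynomial-time algorithm takes a preference matrix $z$ and returns a ranking whose $\mathsf{cost}_z$ is at most $1+\varepsilon$ times the minimum over all rankings.*

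**Small-set expansion.** Let $G$ be a regular graph on a vertex set $U$, and write $\mu(A)=|A|/|U|$. Let $e(A,B)$ be the probability that $u\in A$ and $v\in B$, where $u$ is uniform and $v$ is a random neighbor of $u$.

**Hypothesis 2.3 (SSEH [RS10]).** For every $\eta>0$ there is $\delta\in(0,\frac12]$ such that it is NP-hard to distinguish between the following cases for a regular graph in which $\delta|U|$ is an integer.

- YES: Some $S$ with $\mu(S)=\delta$ has $e(S,U\setminus S)\le\eta\delta$.
- NO: Every $S$ with $\mu(S)=\delta$ has $e(S,S)\le\eta\delta$.

We may assume $\delta|U|\ge2$, since the other instances have constant size. We may also assume $\delta\le2\eta$. Indeed, a random set of measure $\delta$ has $\mathbb E\,e(S,S)\ge\delta^2/2$. So if $\delta>2\eta$ there are no large NO instances, the hypothesis gives $\mathrm P=\mathrm{NP}$, and our hardness claims are trivial.

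**Lemma 2.4.** *In the NO case, if $M$ is a positive integer and $\mu(A),\mu(B)\le M\delta$, then $e(A,B)\le9M^2\eta\delta$.*

*Proof.* Let $s=\delta|U|$. Since $\lfloor s/2\rfloor\ge s/3$, each of $A$ and $B$ splits into at most $3M$ parts of size at most $\lfloor s/2\rfloor$. Any two parts lie in a common set of size $s$. Hence each pair of parts contributes at most $\eta\delta$. ∎

**The surrogate function.** Our algorithm uses

$$f(t)=\begin{cases}0&t\le\frac14,\\ 2t-\frac12&\frac14\le t\le\frac34,\\ 1&t\ge\frac34.\end{cases}$$

This function is nondecreasing and 2-Lipschitz, and $f(1-t)=1-f(t)$. Applying it entrywise to a preference matrix $x$ therefore gives a preference matrix $f(x)$. The next lemma is proved in Appendix A.

**Lemma 2.5.** *For $a\in\{0,1\}$ and $t,b\in[0,1]$:*

1. $c(a,b)-2c(t,b)\le c(a,f(t))-c(t,f(t))$;
2. $c(a,f(t))\le2c(a,b)+2c(t,b)$.

## 3 Hardness of Approximation

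### 3.1 The reduction

**Constants.** Fix $k,Q,\alpha$ as in Theorem 1.3, and set

$$\zeta=\frac{\alpha}{3Q},\qquad d=\Big\lceil\frac2\alpha\ln\frac8\alpha\Big\rceil,\qquad \sigma=\frac{\zeta}{2kd}.$$

A binomial variable of variance $v$ takes each value with probability $O(1/\sqrt v)$. So we can fix $\lambda\ge1$, depending only on $\zeta$, such that $\mathrm{Bin}(R,\delta)$ takes each value with probability at most $\zeta$ whenever $\delta\le\frac12$ and $R\delta\ge\lambda$. Next set

$$p=\frac{\alpha\sigma}{12\lambda},\qquad\theta=\frac{p}{2de^d},\qquad M=\Big\lceil\frac1{\sigma\theta^2}\Big\rceil,\qquad C=\frac{18M^2}{\theta}.$$

Choose $\eta>0$ so small that

$$2\eta\le\sigma,\qquad3\lambda d^k\eta\le\zeta,\qquad3\lambda d^2e^dC\eta\le\tfrac12.\tag{1}$$

Let $\delta$ be the constant that SSEH provides for $\eta$. None of the earlier constants depends on $\delta$. Finally, put

$$R=\lceil\lambda/\delta\rceil,\qquad b=\lceil\sigma/\delta\rceil,\qquad R_i=R+(i-1)db\quad(1\le i\le k).$$

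Since $\delta\le2\eta\le\sigma$, we have

$$\sigma\le b\delta\le2\sigma,\qquad(R_i-R)\delta\le\zeta,\qquad R_i\delta\le3\lambda,\qquad b<R.\tag{2}$$

**Trees.** Let $G$ be a $D$-regular instance of Hypothesis 2.3. An element of $\Omega_i$ is a labeling of the complete ordered $d$-ary tree of depth $i-1$, formed as follows. The root receives a vertex of $G$. Each tree edge receives one of the $D$ edges of $G$ at the label of its upper end, and its lower end receives the other endpoint.

Thus $\Omega_1=U$ and $|\Omega_i|=|U|D^{t_i}$, where $t_i<d^k$ is the number of tree edges. The *children* of a tree in $\Omega_{i+1}$ are the $d$ subtrees below its root. They belong to $\Omega_i$.

For $u\in U$, let $\nu_u$ be the distribution on $\Omega_i$ that picks a random neighbor $v$ of $u$ and then a uniform tree with root $v$. A uniform tree in $\Omega_{i+1}$ has a uniform root $u$. Given $u$, its children are independent with law $\nu_u$. By regularity, each child is unconditionally uniform in $\Omega_i$, and each tree edge carries a uniformly random directed edge of $G$.

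**The layered graph.** Layer $i$ is $W_i=\Omega_i^{R_i}$. There is an arc from $x\in W_i$ to $y\in W_{i+1}$ if the entries of $x$ are children of distinct entries of $y$. Formally, there must be an injection $\iota$ such that $x_j$ is a child of $y_{\iota(j)}$ for every $j$.

All exponents are constants, so the construction takes polynomial time. Each $|W_i|$ divides $|W_k|$. To make the layers equal in size, replace each element of $W_i$ by $|W_k|/|W_i|$ copies with the same adjacencies. Copying preserves both conditions of Theorem 1.3, read as statements about fractions of a layer. We therefore work with the uniform measure on each $W_i$.

### 3.2 Completeness

**Lemma 3.1.** *If $G$ is a YES instance, then the layered graph satisfies the YES condition.*

*Proof.* Let $S$ be the set given by the YES case. Define $\mathrm{sc}(x)$ as the number of entries of $x$ that have at least one label in $S$. A tree contains all the labels of its children, so $\mathrm{sc}$ is nondecreasing along every arc.

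Let $x\in W_i$ be uniform. Let $Z$ count those of its first $R$ entries whose root is in $S$, so that $Z\sim\mathrm{Bin}(R,\delta)$. If $\mathrm{sc}(x)\ne Z$, then one of two events occurs.

- One of the other $R_i-R$ entries has its root in $S$. By (2), this has probability at most $\zeta$.
- Some tree edge leads from $U\setminus S$ into $S$. By (1) and (2), this has probability at most $R_id^k\eta\delta\le\zeta$.

Let $F$ be the distribution function of $\mathrm{Bin}(R,\delta)$, and define $\chi(x)=\lceil Q\,F(\mathrm{sc}(x))\rceil$. This map takes values in $\{1,\dots,Q\}$ and is nondecreasing along arcs.

The jumps of $F$ are at most $\zeta$, so $a-\zeta\le\Pr[F(Z)\le a]\le a$ for every $a\in[0,1]$. Hence $\lceil QF(Z)\rceil$ takes each value with probability at least $1/Q-\zeta$. It follows that $\chi$ takes each value on at least a $1/Q-3\zeta=(1-\alpha)/Q$ fraction of $W_i$. ∎

### 3.3 Soundness

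Suppose that $G$ is a NO instance. Fix $i<k$, write $r=R_i$, and let $X\subseteq\Omega_i^r$ have measure at least $\alpha$. We will show that more than a $1-\alpha$ fraction of $W_{i+1}$ has an in-neighbor in $X$.

Permuting the entries of a tuple does not change its out-neighbors. So we may enlarge $X$ and assume that it is closed under such permutations.

For $0\le t\le r$ and $u_1,\dots,u_t\in U$, define

$$h(u_1,\dots,u_t)=\Pr[(\omega_1,\dots,\omega_r)\in X].$$

Here the $\omega_j$ are independent, $\omega_j\sim\nu_{u_j}$ for $j\le t$, and $\omega_j$ is uniform in $\Omega_i$ for $j>t$. In particular, $h(\emptyset)\ge\alpha$.

The next lemma is our only use of expansion. It holds for *every* prefix, which lets us choose prefixes in a biased way later.

**Lemma 3.2.** *Let $t\le r-b$, fix any $u_1,\dots,u_t$, and put*

$$\Delta(u)=h(u_1,\dots,u_t,u)-h(u_1,\dots,u_t).$$

*For uniform $u\in U$, we have $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\le\theta\,\mathbb E|\Delta|+C\eta\delta$.*

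*Proof.* Consider the experiment defining $h(u_1,\dots,u_t)$. Let $I$ be the indicator that the tuple lies in $X$, and let $v_j$ be the root of $\omega_j$. Define

$$\varphi(v)=\mathbb E[I\mid v_{t+1}=v]-\mathbb EI.$$

Then $|\varphi|\le1$ and $\mathbb E\varphi=0$, and $\Delta(u)$ is the average of $\varphi$ over the neighbors of $u$. Regularity gives $\mathbb E\Delta=0$, and Jensen's inequality gives $\mathbb E\Delta^2\le\mathbb E\varphi^2$.

By the symmetry of $X$, we have $\mathbb E[I-\mathbb EI\mid v_j]=\varphi(v_j)$ for every $j>t$. These $r-t\ge b$ variables are independent and have mean zero. Therefore

$$0\le\mathbb E\Big(I-\mathbb EI-\sum_{j>t}\varphi(v_j)\Big)^2=\operatorname{Var}I-(r-t)\,\mathbb E\varphi^2.$$

Thus $\mathbb E\varphi^2\le1/(4b)\le\delta/(4\sigma)$.

Let $A=\{v:|\varphi(v)|>\theta/2\}$ and $B=\{u:|\Delta(u)|>\theta\}$. By Markov's inequality, both sets have measure at most $\delta/(\sigma\theta^2)\le M\delta$. Every $u\in B$ sends at least a $\theta/2$ fraction of its edges into $A$. Lemma 2.4 now gives

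$$\tfrac\theta2\,\mu(B)\le e(B,A)\le9M^2\eta\delta,$$

so $\mu(B)\le C\eta\delta$. The claim follows because $\Delta^2\le\theta|\Delta|$ outside $B$ and $\Delta^2\le1$ on $B$. ∎

**The selection process.** Take an infinite sequence of independent uniform trees from $\Omega_{i+1}$. We select $r-b$ of them, looking only at their roots. Suppose that the roots selected so far are $u_1,\dots,u_t$. Toss an independent coin that shows heads with probability $p$.

- On tails, select the next unused tree.
- On heads, examine the next two unused trees. Select the one whose root $u$ gives the larger value of $h(u_1,\dots,u_t,u)$, taking the first in a tie, and discard the other.

Let $h_t$ be the value of $h$ after $t$ selections.

**Lemma 3.3.** $\Pr[h_{r-b}\le\alpha/2]\le\alpha/4$.

*Proof.* Condition on the history before one step. Let $\Delta$ and $\Delta'$ be the increments offered by the next two trees. They are independent and distributed as in Lemma 3.2. Let $\Delta^*$ be the selected increment. Since $\mathbb E\Delta=\mathbb E\Delta'=0$,

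$$\mathbb E\Delta^*=p\,\mathbb E\max(\Delta,\Delta')=\tfrac p2\,\mathbb E|\Delta-\Delta'|\ge\tfrac p2\,\mathbb E|\Delta|,$$

where the last step is Jensen's inequality. Also $\mathbb E(\Delta^*)^2\le2\,\mathbb E\Delta^2$, because $\Delta^*$ is one of $\Delta,\Delta'$.

Taylor's theorem gives $e^{-ds}\le1-ds+\frac12d^2e^ds^2$ for $|s|\le1$. By Lemma 3.2 and the choice of $\theta$,

$$\mathbb Ee^{-d\Delta^*}\le1-\tfrac{dp}2\,\mathbb E|\Delta|+d^2e^d\big(\theta\,\mathbb E|\Delta|+C\eta\delta\big)=1+d^2e^dC\eta\delta.$$

This holds for every history, and there are at most $3\lambda/\delta$ steps. By (1),

$$\mathbb Ee^{-d(h_{r-b}-h_0)}\le\exp(3\lambda d^2e^dC\eta)\le2.$$

Since $h_0\ge\alpha$, Markov's inequality gives $\Pr[h_{r-b}\le\alpha/2]\le2e^{-d\alpha/2}\le\alpha/4$. ∎

**Lemma 3.4.** *If $G$ is a NO instance, then the layered graph satisfies the NO condition.*

*Proof.* Let $y\in W_{i+1}$ be uniform. It has $r+db$ entries. Split the last $db$ of them into $d$ *reserve groups* of size $b$. Run the selection process on the first $r$ entries, followed by an infinite supply of independent auxiliary trees.

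If at most $b$ coins show heads, the process uses only the first $r$ entries of $y$. By Markov's inequality and (2), more than $b$ heads occur with probability at most $pr/b\le3\lambda p/\sigma=\alpha/4$. Together with Lemma 3.3, this shows that with probability at least $1-\alpha/2$, all selected trees are entries of $y$ and $h_{r-b}>\alpha/2$.

This event depends only on the coins and on the roots in the sequence. Condition on any outcome of these for which the event holds. For $j=1,\dots,d$, form a tuple $x^{(j)}\in W_i$ from the $j$-th children of the $r-b$ selected trees, followed by the first children of the $b$ trees in reserve group $j$.

Each $x^{(j)}$ has an arc to $y$. Under our conditioning the $d$ tuples are independent, and each has exactly the distribution that defines $h_{r-b}$. So all of them miss $X$ with probability at most $(1-\alpha/2)^d\le\alpha/8$.

Altogether, fewer than an $\alpha$ fraction of the tuples $y$ have no in-neighbor in $X$. Every $Y\subseteq W_{i+1}$ of measure at least $\alpha$ therefore receives an arc from $X$. ∎

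Lemmas 3.1 and 3.4 prove Theorem 1.3.

### 3.4 From layered graphs to rankings

*Proof of Theorem 1.1.* Apply Theorem 1.3 with $Q=k\ge\max(3,3/\varepsilon)$ and $\alpha=1/k^2$. The items are the $n=km$ vertices, and $\prec$ is reachability. The ranking $\tau$ lists the layers in the order $V_k,V_{k-1},\dots,V_1$, with an arbitrary order inside each layer.

*YES case.* Sort the items by $\chi$, and break ties by increasing layer index. This ranking is feasible. For $i<j$, it agrees with $\tau$ on every pair $x\in V_i$, $y\in V_j$ with $\chi(y)<\chi(x)$. The number of agreements is thus at least

$$\binom k2\binom Q2\Big(\frac{(1-\alpha)m}{Q}\Big)^2=\frac{n^2}4\Big(1-\frac1k\Big)^2(1-\alpha)^2\ge\frac N2\Big(1-\frac3k\Big).$$

So there are at most $(\frac12+\varepsilon)N$ disagreements.

*NO case.* Fix a feasible ranking and let $a=\lceil\alpha m\rceil$. Call an item *central* if it is among neither the first $a-1$ nor the last $a-1$ items of its layer. Each layer has more than $(1-2\alpha)m>0$ central items.

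Some arc goes from the last $a$ items of $V_i$ to the first $a$ items of $V_{i+1}$. Hence the $a$-th last item of $V_i$ precedes the $a$-th item of $V_{i+1}$. So all central items of $V_i$ precede all central items of $V_{i+1}$, and by transitivity those of every later layer. The number of disagreements with $\tau$ is at least

$$\binom k2(1-2\alpha)^2m^2\ge N\Big(1-\frac3k\Big)\ge(1-\varepsilon)N.\qquad∎$$

## 4 Algorithmic framework

Call a preference matrix $x$ *consistent* if, for all $u\prec v$ and all $a\notin\{u,v\}$,

$$x_{uv}\ge\frac34\qquad\text{and}\qquad x_{va}-x_{ua}\le\frac1{4n}.\tag{3}$$

A feasible ranking satisfies these conditions with room to spare, since it has $x_{uv}=1$ and $x_{va}\le x_{ua}$. For a consistent $x$, the hard constraints cost nothing in the surrogate instance $f(x)$.

**Lemma 4.1.** *Let $x$ be consistent and $z=f(x)$. Any ranking can be made feasible in polynomial time without increasing $\mathsf{cost}_z$.*

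*Proof.* Suppose that $u\prec v$ but $v$ is ranked before $u$. Exchange the two items. By (3) and the properties of $f$, we have $z_{uv}=1$ and $z_{va}-z_{ua}\le1/(2n)$ for every other item $a$.

The cost of the pair $\{u,v\}$ falls by 1. For an item $a$ ranked between them, the total cost of $\{u,a\}$ and $\{v,a\}$ changes by

$$(z_{au}+z_{va})-(z_{av}+z_{ua})=2(z_{va}-z_{ua})\le1/n.$$

No other pair changes. So each exchange lowers the cost by at least $1-(n-2)/n=2/n$. The cost lies in $[0,N]$, so after at most $n^3$ exchanges no violated constraint remains. ∎

It remains to find a good $x$. Fix one orientation of each pair, so that preference matrices become points of $[0,1]^N$. Both $\mathsf{cost}_w$ and $\mathsf{cost}_z$ are affine functions on this cube. Fix a rational $\varepsilon\in(0,1]$ and let $\gamma=\min(\varepsilon,1/(4n))$.

**Algorithm 1: Ranking by surrogate instances**

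1. If the relation $\{(u,v):w_{uv}>\frac12\}$ is a feasible ranking, record it.
2. Set every coordinate of $x$ to $\frac12$.
3. Repeat the following for $\lceil7N^2/\gamma^2\rceil$ rounds.
   - (a) If $x$ is not consistent, pick a violated inequality in (3). Define $L(y)=-y_{uv}$ if it is of the first kind, and $L(y)=y_{va}-y_{ua}$ if it is of the second kind.
   - (b) If $x$ is consistent, let $z=f(x)$. Run the algorithm of Theorem 2.2 on $z$, repair its output by Lemma 4.1, and record the result. Define
   $$L(y)=(2+2\varepsilon)\,\mathsf{cost}_w(y)-\mathsf{cost}_z(y).$$
   - (c) Replace $x$ by $x-\frac{\gamma}{25N}\nabla L$, and clip each coordinate to $[0,1]$.
4. Return a recorded ranking with the smallest $\mathsf{cost}_w$.

In Step 3(b) the matrix $z$ is held fixed, so $L$ is always affine in $y$. Every recorded ranking is feasible.

For constant $\varepsilon$ there are polynomially many rounds. Each round multiplies a common denominator of the coordinates of $x$ by a fixed integer of polynomial bit length. The algorithm therefore runs in polynomial time.

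## 5 $2+\varepsilon$ Approximation

Let $\pi^*$ be an optimal feasible ranking.

**Lemma 5.1.** *In some round, $x$ is consistent and $L(x)-L(\pi^*)<\gamma$.*

*Proof.* The derivative of $c(t,b)$ in $t$ is $1-2b\in[-1,1]$. So every coordinate of $\nabla L$ lies in $[-5,5]$, and $\|\nabla L\|_2^2\le25N$.

Consider a round with $L(x)-L(\pi^*)\ge\gamma$, and let $x'$ be the next point. Write $s=\gamma/(25N)$. Clipping cannot increase the distance to $\pi^*$, so

$$\|x'-\pi^*\|_2^2\le\|x-\pi^*\|_2^2-2s\gamma+25Ns^2=\|x-\pi^*\|_2^2-\frac{\gamma^2}{25N}.$$

The squared distance starts at $N/4$. It cannot fall by this amount in each of $7N^2/\gamma^2$ rounds, so some round has $L(x)-L(\pi^*)<\gamma$.

In Step 3(a), the difference $L(x)-L(\pi^*)$ exceeds $\frac14$ or $\frac1{4n}$, depending on the kind of violation. Both are at least $\gamma$. Hence $x$ is consistent in the round we found. ∎

**Lemma 5.2.** *The ranking $\pi$ recorded in any execution of Step 3(b) satisfies*

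$$\mathsf{cost}_w(\pi)\le(2+4\varepsilon)\,\mathsf{OPT}+L(x)-L(\pi^*).$$

*Proof.* Apply Lemma 2.5 to every pair, with $t=x_{uv}$ and $b=w_{uv}$. Use $a=\pi_{uv}$ in its first part and $a=\pi^*_{uv}$ in its second part. Summing over the pairs gives

$$\mathsf{cost}_w(\pi)\le2\,\mathsf{cost}_w(x)+\mathsf{cost}_z(\pi)-\mathsf{cost}_z(x),\tag{4}$$

$$\mathsf{cost}_z(\pi^*)\le2\,\mathsf{OPT}+2\,\mathsf{cost}_w(x).\tag{5}$$

By Theorem 2.2, Lemma 4.1 and (5),

$$\mathsf{cost}_z(\pi)\le(1+\varepsilon)\,\mathsf{cost}_z(\pi^*)\le\mathsf{cost}_z(\pi^*)+2\varepsilon\,\mathsf{OPT}+2\varepsilon\,\mathsf{cost}_w(x).$$

Substituting this into (4) yields

$$\mathsf{cost}_w(\pi)\le L(x)+\mathsf{cost}_z(\pi^*)+2\varepsilon\,\mathsf{OPT}.$$

The claim follows because $\mathsf{cost}_z(\pi^*)=(2+2\varepsilon)\,\mathsf{OPT}-L(\pi^*)$. ∎

*Proof of Theorem 1.2.* If $\mathsf{OPT}<\frac12$, then $\pi^*$ pays less than $\frac12$ on every pair, so it is recorded in Step 1. Otherwise, Lemmas 5.1 and 5.2 give a recorded ranking of cost at most

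$$(2+4\varepsilon)\,\mathsf{OPT}+\varepsilon\le(2+6\varepsilon)\,\mathsf{OPT}.$$

Rescaling $\varepsilon$ completes the proof. ∎

## 6 Consequences for Scheduling

The implication from Theorem 1.3 to Corollary 1.4 is due to Bazzi and Norouzi-Fard [BN15]. We include versions of the two reductions to keep the paper self-contained.

*Proof of Corollary 1.4.* In both reductions, each vertex becomes a group of jobs, and all groups in one layer have the same cardinality. An arc makes every job of its tail precede every job of its head. We take $Q=k\ge4$ and $\alpha\le1/k$. By copying vertices, we may assume $m\ge k$.

In the YES case, write $V_{i,j}=V_i\cap\chi^{-1}(j)$. The lower bounds on the other classes give $|V_{i,j}|\le(1/k+\alpha)m$.

In the NO case, fix any schedule. Suppose that layer $i$ has $n_i$ jobs. Let $B_i$ be their $\lceil\alpha n_i\rceil$-th earliest start time, and let $E_i$ be their $\lceil\alpha n_i\rceil$-th latest completion time. Any $\lceil\alpha n_i\rceil$ jobs of layer $i$ come from at least $\alpha m$ vertices, so the NO condition gives $E_i\le B_{i+1}$. More than $(1-2\alpha)n_i$ jobs of layer $i$ run entirely within $I_i=[B_i,E_i]$. The makespan is at least $\sum_i|I_i|$.

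*Related machines.* Let $\alpha=1/k$ and $g=\lceil2m/k\rceil\le3m/k$. A vertex of layer $i$ becomes $k^{2(k-i)}$ jobs of size $k^i$. For each $i$ there are $gk^{2(k-i)}$ machines of speed $k^i$.

In the YES case, run the jobs of $V_{i,j}$ on the machines of speed $k^i$ during $[i+j-2,\,i+j-1]$. This respects all arcs and has makespan at most $2k$.

In the NO case, suppose that $|I_i|<k$. Then no machine slower than $k^i$ can process a whole job of layer $i$ within $I_i$. The remaining machines have total speed at most $2gk^{2k-i}$, and they must perform at least $\frac m2k^{2k-i}$ work in $I_i$. So $|I_i|\ge m/(4g)\ge k/12$. The makespan is therefore at least $k^2/12$, and the gap $k/24$ is arbitrarily large.

*Identical machines with preemption.* Let $k$ be even, $\alpha=1/k^2$ and $P=k^2m$. A vertex in an odd layer becomes $P$ jobs of size $1/m$. A vertex in an even layer becomes one job of size 1. There are $P+km$ machines.

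In the YES case, divide time into slots of length $1/k+1/k^2$. Run the jobs of $V_{2l-1,j}$ on the first $P$ machines in slot $(l-1)(k+1)+j$. Run each job of $V_{2l,j}$ on its own remaining machine during the next $k$ slots. This respects all arcs and has makespan at most $(k/2+1)(1+1/k)^2$.

In the NO case, $|I_i|\ge1$ for even $i$. For odd $i$, counting work gives $|I_i|\ge(1-2\alpha)/(1+1/k)$. Both bounds hold with preemption. The makespan is at least $k(1-2\alpha)/(1+1/k)$, so the gap tends to 2 as $k$ grows. ∎

## References

- [ACN08] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM* 55(5), 2008.
- [Adr26] F. Adriaens. CKR partitions and lower bounds for constrained correlation clustering and variants. arXiv:2608.08291.
- [AKV26] S. Azizeddin, E. Kipouridis, N. Varma. Constrained correlation clustering: towards optimality. arXiv:2608.05700.
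- [BGH13] F. J. Brandenburg, A. Gleißner, A. Hofmeier. Comparing and aggregating partial orders with Kendall tau distances. *Discrete Math. Algorithms Appl.* 5(2), 2013.
- [BK09] N. Bansal, S. Khot. Optimal long code test with one free bit. FOCS 2009.
- [BN15] A. Bazzi, A. Norouzi-Fard. Towards tight lower bounds for scheduling problems. ESA 2015.
- [CX26a] Y. Cao, Y. Xu. Cluster deletion is as hard to approximate as vertex cover. arXiv:2608.04883.
- [CX26b] Y. Cao, Y. Xu. Optimal approximation for constrained correlation clustering via repulsion. arXiv:2611.04784.
- [EWW23] R. Eldan, A. Wigderson, P. Wu. An optimal "It Ain't Over Till It's Over" theorem. STOC 2023.
- [FKKT25] N. Fischer, E. Kipouridis, J. Klausen, M. Thorup. A faster algorithm for constrained correlation clustering. STACS 2025.
- [Gra66] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell Syst. Tech. J.* 45, 1966.
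- [KS07] C. Kenyon-Mathieu, W. Schudy. How to rank with few errors. STOC 2007.
- [Man17] P. Manurangsi. Inapproximability of maximum edge biclique, maximum balanced biclique and minimum $k$-cut from the small set expansion hypothesis. ICALP 2017.
- [MM17] S. Mahloujifar, M. Mahmoody. Blockwise $p$-tampering attacks on cryptographic primitives, extractors, and learners. TCC 2017.
- [PH26] X. K. Phung, S. Hamel. Robust large-scale approximate solutions of the constrained Kemeny aggregation ranking problem. arXiv:2611.34873.
- [RS10] P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. STOC 2010.
- [RST12] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC 2012.
- [Sve11] O. Svensson. Hardness of precedence constrained scheduling on identical machines. *SIAM J. Comput.* 40(5), 2011.
- [SW99] P. Schuurman, G. J. Woeginger. Polynomial time approximation algorithms for machine scheduling: ten open problems. *J. Scheduling* 2(5), 1999.
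- [vZHJW07] A. van Zuylen, R. Hegde, K. Jain, D. P. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. SODA 2007.
- [vZW09] A. van Zuylen, D. P. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. *Math. Oper. Res.* 34(3), 2009.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Properties of $f$

*Proof of Lemma 2.5.* Both inequalities are unchanged when $(a,t,b)$ is replaced by $(1-a,1-t,1-b)$. So assume $a=1$.

*Part 1.* The right-hand side equals $(1-t)(1-2f(t))$. The left-hand side is affine in $b$, so it suffices to check $b\in\{0,1\}$.

For $b=1$, the left-hand side is $-2(1-t)$, while the right-hand side is at least $-(1-t)$.

For $b=0$, the left-hand side is $1-2t$, and the claim becomes $t-2f(t)(1-t)\ge0$. This holds because

$$t-2f(t)(1-t)=\begin{cases}t&t\le\frac14,\\(2t-1)^2&\frac14\le t\le\frac34,\\3t-2&t\ge\frac34.\end{cases}$$

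*Part 2.* We have $f(s)\le2s$ on $[0,1]$, and $c(t,b)-(b-t)=2t(1-b)\ge0$. Hence

$$c(1,f(t))=f(1-t)\le2(1-b)+2(b-t)\le2c(1,b)+2c(t,b).\qquad∎$$
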